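\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\ff{\varphi}
\def\la{\lambda}
\def\sp{\operatorname{span}}
\def\one{{\bf 1}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Chebyshev greedy algorithms with memory in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Temlyakov's Lebesgue-type inequality for the Chebyshev Greedy Algorithm in convex optimization requires a uniformly smooth objective. We show that smoothness can be dropped if the greedy step uses all previous subgradients. This works for dictionaries with an upper $\ell_p$ estimate in any Banach space, and with no new assumption on the dictionary in a Hilbert space. For $p>2$ the new step also lowers the power of the sparsity in the number of iterations, even for smooth objectives. Examples show that the iteration bounds are sharp in order and that the original algorithm cannot achieve either improvement.
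\end{abstract}

\section{Introduction}

Let $E$ be a continuous convex function on a real Banach space $X$. We are interested in the number of greedy iterations needed to solve the problem
$$
\inf_x E(x)
$$
with the accuracy that a good $K$-term approximant of the minimizer guarantees. Our starting point is the main theorem of Temlyakov's paper \cite{T1}.

Throughout, $\D=\{\pm g_i\}$ is a finite or countable symmetric dictionary: $\|g_i\|\le1$ and $\sp\D$ is dense in $X$. An element is $K$-sparse if it is a linear combination of at most $K$ of the $g_i$, and $\sigma_K(f,\D)$ is the distance from $f$ to the $K$-sparse elements. We suppose that $D:=\{x:E(x)\le E(0)\}$ is bounded and that $E$ attains its minimum at a point $f_0$. The modulus of smoothness of $E$ is
$$
\rho(E,u):=\frac12\sup_{x\in D,\ \|y\|=1}\big(E(x+uy)+E(x-uy)-2E(x)\big).
$$
For differentiable $E$ the following algorithm was introduced in \cite{T0}.

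\medskip
{\bf Weak Chebyshev Greedy Algorithm (WCGA(co)).} Fix $t\in(0,1]$ and start from $G_0:=0$, $\Phi_0:=\{0\}$. Iteration $m\ge1$ has two steps.

(1) Take $\ff_m\in\D$ with
$\<-E'(G_{m-1}),\ff_m\>\ge t\sup_{g\in\D}\<-E'(G_{m-1}),g\>$.

(2) Put $\Phi_m:=\sp\{\ff_1,\dots,\ff_m\}$ and let $G_m$ minimize $E$ on $\Phi_m$.

\medskip
Here and below, existence of $\ff_m$ is assumed when $t=1$. The analysis in \cite{T1} rests on three conditions.

\medskip
{\bf E1. Smoothness.} $E$ is Fr\'echet differentiable and $\rho(E,u)\le\gamma u^2$.

{\bf E2. Restricted strong convexity.} $E(x)-E(f_0)\ge\beta\|x-f_0\|^2$ for all $S$-sparse $x$.

{\bf A. $\ell_1$ incoherence.} An element $f=\sum_{i\in T}x_ig_i$ has this property, with parameters $S$, $V$ and $r>0$, if
$$
\sum_{i\in A}|x_i|\le V|A|^r\Big\|\sum_{i\in A}x_ig_i-\sum_{i\in\Lambda}c_ig_i\Big\|
$$
for all $c_i$ whenever $A\subset T$, $A\cap\Lambda=\emptyset$ and $|A|+|\Lambda|\le S$.

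\begin{Theorem}[\cite{T1}]\label{T1.1}
Assume {\bf E1} and {\bf E2}. Let $f$ be $K$-sparse with property {\bf A}, let $\|f_0-f\|\le\e$, and let $K+m\le S$. Then the WCGA(co) satisfies
$$
E(G_m)-E(f_0)\le\max\Big((E(0)-E(f_0))e^{-c_1m/K^{2r}},\ \frac{8\gamma^2}{\beta}\e^2\Big)+2\gamma\e^2
$$
with $c_1=\beta t^2/(64\gamma V^2)$.
\end{Theorem}

We recall the closest results. Nguyen and Petrova \cite{NP} treated other powers of smoothness and convexity for orthonormal bases. For the canonical basis of $\R^d$, under restricted smoothness and strong convexity in the Euclidean norm, exponential decay goes back to \cite{SSZ}. In that setting Zhang \cite{Z} obtained a number of iterations which is linear in $K$ and independent of the accuracy, and Axiotis and Sviridenko \cite{AS} obtained, by another algorithm, sparsity which is also linear in the condition number. For approximation in a norm with smoothness of power type $q$, Temlyakov \cite{T2} proved a Lebesgue-type inequality after an order of $V^{q'}K^{rq'}\ln(VK)$ iterations, $q':=q/(q-1)$. The logarithm becomes a constant for unconditional dictionaries. In \cite{DGHKT} the exponent $q'$ was replaced by one that measures smoothness of the norm along the dictionary. Recent rates in terms of entropy are in \cite{LZ}.

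All these results use smoothness to show that an iteration decreases the objective. We remove the smoothness assumption from Theorem \ref{T1.1} and, at the same time, lower the power $K^{2r}$. Theorem \ref{T1.3} shows that neither can be done for the WCGA(co) itself, so we change its step (1).

Since $G_n$ minimizes $E$ on $\Phi_n$, the sum rule for subdifferentials gives a subgradient $y_n\in\partial E(G_n)$ which vanishes on $\Phi_n$. We take any such $y_n$; for differentiable $E$ it is $E'(G_n)$. If $G_n$ minimizes $E$ on $X$, we stop and set $G_k:=G_n$ for $k>n$. Otherwise $y_n\ne0$, and we put
$$
F_n:=-y_n/\|y_n\|_{X^*}.
$$

{\bf Cumulative Chebyshev Greedy Algorithm (CCGA(co)).} Fix $t\in(0,1]$ and $s\in[1,\infty)$, start from $G_0:=0$, $\Phi_0:=\{0\}$, and write
\begin{equation}\label{W}
W_n(x):=\Big(\sum_{j=0}^n|\<F_j,x\>|^s\Big)^{1/s}.
\end{equation}
Iteration $m\ge1$ has two steps.

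(1) Take $\ff_m\in\D\setminus\Phi_{m-1}$ with
$W_{m-1}(\ff_m)\ge t\sup_{g\in\D\setminus\Phi_{m-1}}W_{m-1}(g)$.

(2) Put $\Phi_m:=\sp\{\ff_1,\dots,\ff_m\}$ and let $G_m$ minimize $E$ on $\Phi_m$.

\medskip
{\bf Projected CCGA(co).} Let $X$ be a Hilbert space and let $Q_n$ be the orthogonal projection onto $\Phi_n^\perp$. Run the same algorithm with (\ref{W}) replaced by
$$
W_n(x):=\Big(\sum_{j=0}^n|\<F_j,Q_nx\>|^2\Big)^{1/2}.
$$

Both algorithms use one subgradient and add one element per iteration. They need no knowledge of $K$, $\e$, $V$, $r$ or of the constants of $E$. For a finite dictionary the CCGA(co) keeps one running sum per element. Accumulation of past subgradients is familiar from dual averaging \cite{N} and from AdaGrad \cite{DHS}, where sums of squares determine step sizes. Selection by correlation with several vectors is used in simultaneous sparse approximation \cite{TGS}.

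We replace {\bf E1} by a condition at the single point $f_0$.

\medskip
{\bf E0. Upper growth.} $E(x)-E(f_0)\le\Gamma\|x-f_0\|^2$ for all $x\in X$.

\medskip
Condition {\bf E1}, applied at $f_0$, gives {\bf E0} with $\Gamma=2\gamma$. On the other hand, $E(x)=\|x-f_0\|^2$ satisfies {\bf E0} and {\bf E2} in every Banach space. We write $\kappa:=\Gamma/\beta$ and note that $\kappa\ge1$. In a general space we use an upper $\ell_{s'}$ estimate for the dictionary, where $1/s+1/s'=1$.

\medskip
{\bf B. Upper estimate.} $\|\sum_{i\in\Lambda}c_ig_i\|\le B\|c\|_{\ell_{s'}}$ whenever $|\Lambda|\le S$. Equivalently,
\begin{equation}\label{B}
\sum_{i\in\Lambda}|\<F,g_i\>|^s\le B^s\|F\|_{X^*}^s,\qquad F\in X^*,\quad|\Lambda|\le S.
\end{equation}

For $s=2$ this is the upper half of the restricted isometry property, with an arbitrary constant. We now state our main result.

\begin{Theorem}\label{T1.2}
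Assume {\bf E0} and {\bf E2}. Let $f$ be $K$-sparse with property {\bf A}, let $\|f_0-f\|\le\e$, $0<\delta\le1$ and $K+m\le S$. Consider one of the following cases.

{\rm(a)} $X$ is any Banach space, $\D$ satisfies {\bf B}, the algorithm is the CCGA(co) with the same $s$, and
$$
C_1:=4\Big(\frac{16BV\sqrt\kappa}{t\delta}\Big)^s.
$$

{\rm(b)} $X$ is a Hilbert space, the algorithm is the projected CCGA(co), $s:=2$, and $C_1:=2^{21}\kappa^2V^2t^{-2}\delta^{-4}$.

{\rm(c)} $E$ satisfies {\bf E1}, $\Gamma:=2\gamma$, the algorithm is the WCGA(co), $s:=2$, and $C_1:=2^{10}\kappa V^2t^{-2}\delta^{-1}$.

\noindent Then
\begin{equation}\label{decay}
E(G_m)-E(f_0)\le\max\Big(4(E(0)-E(f_0))e^{-m/(C_1K^{rs})},\ (1+\delta)^2\Gamma\e^2\Big).
\end{equation}
Moreover, whatever the initial error,
\begin{equation}\label{finite}
E(G_m)-E(f_0)\le(1+\delta)^2\Gamma\e^2\quad\text{if}\quad m>C_1(32K)^{\max(1,rs)}.
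\end{equation}
If each iteration adds both the element of the CCGA(co) and that of the WCGA(co), and $K+2m\le S$, then the assertions of cases {\rm(a)} and {\rm(c)} both hold for this combined algorithm, each under its own hypotheses.
\end{Theorem}

Cases (a) and (b) are the point of the paper. Case (b) keeps the power $K^{2r}$ and the dictionary hypothesis of Theorem \ref{T1.1}, with no smoothness of $E$. Case (a) uses no smoothness of either $E$ or $X$, and it replaces $K^{2r}$ by $K^{rs}$. Suppose, for instance, that any $S$ of the $g_i$ are uniformly equivalent to the unit vector basis of $\ell_p^S$, $1<p\le\infty$. Then $r=1/p'$ and $s=p'$, so an order of $\kappa^{p'/2}K$ iterations suffice, provided $S$ is of this order. For $p>2$, Theorem \ref{T1.1} needs an order of $\kappa K^{2/p'}$ iterations for each halving of the error.

Case (c) is a by-product of the proof. We include it to show that, up to absolute constants, the combined algorithm loses nothing under the hypotheses of Theorem \ref{T1.1}. In all three cases the term $8\gamma^2\e^2/\beta$ has disappeared, and for $\e=0$ inequality (\ref{finite}) gives $G_m=f_0$.

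We turn to lower bounds. A {\it selection rule} is a deterministic map which produces $\ff_{n+1}\in\D$ from the data $(G_j,E(G_j),y_j)_{j\le n}$. It may depend on $X$, $\D$ and all the parameters, and it is followed by step (2). A {\it run} is any admissible choice of the minimizers $G_n$ and the subgradients $y_n$. Theorem \ref{T1.2} holds for every run.

\begin{Theorem}\label{T1.3}
Let $K\ge1$ and $0<\beta\le2^{-12}$. In each example below $X$ is finite dimensional, $S=\infty$, $E$ satisfies {\bf E0} with $\Gamma=1$ and {\bf E2} with the given $\beta$, and $f_0\neq 0$ is $K$-sparse and has property {\bf A}.

{\rm(a)} Let $1\le s<\infty$ and $1/s\le r\le1$. There are $X$ and $\D$ satisfying {\bf B} with $B=1$ such that, for every selection rule, some $E$ with $V=1$ has a run in which
$$
E(G_m)=E(0)\quad\text{for all}\quad m\le\tfrac12(\kappa/2)^{s/2}K^{rs}.
$$

{\rm(b)} There are a Hilbert space $X$ and a dictionary $\D$ such that, for every selection rule, some $E$ with $r=1/2$, $V=\sqrt2$ has a run in which
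$$
E(G_m)=E(0)\quad\text{for all}\quad m<2^{-8}\kappa^2K.
$$

{\rm(c)} Let $2\le p<\infty$ and $\gamma\ge p-1$. There is a function $E$ satisfying {\bf E1} on a space $\ell_p^d$ with the canonical basis (so that $V=B=1$ and $r=1/s=1/p'$) such that every run of the WCGA(co) with $t=1$ has
$$
E(G_m)-E(f_0)\ge\tfrac12(E(0)-E(f_0))\quad\text{for all}\quad m<\Big\lfloor\frac{\gamma K^{2r}}{2^{10}(p-1)\beta}\Big\rfloor.
$$
\end{Theorem}

Thus, in the indicated ranges, the powers of $K$ and of the condition number in (\ref{finite}) cannot be lowered. Letting $s\to\infty$ in (a) shows that without {\bf E1} some assumption on $X$ or $\D$ is necessary. For the function in (c) the CCGA(co) with $t=1$ finds $f_0$ exactly once $m>2^{15}\beta^{-p'/2}K$, whatever $\gamma$ is. We do not settle whether Theorem \ref{T1.2}(b) has an analog in other uniformly smooth spaces.

Finally, we apply Theorem \ref{T1.2}(a) to approximation in norm.

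\begin{Corollary}\label{C1.1}
Let $1\le p\le2$. Let $\{g_i\}$ be a real orthonormal system on a probability space, with $\|g_i\|_\infty\le M$ and with dense span in $L_p$. For any $f_0\in L_p$ and $0<\delta\le 1$, the CCGA(co) with $s=2$ applied to $E(x)=\|x-f_0\|_p^2$ gives
$$
\|f_0-G_m\|_p\le(1+\delta)\sigma_K(f_0,\D)_p\quad\text{for}\quad m>2^{20}M^2(t\delta)^{-2}K^{2/p}.
$$
\end{Corollary}

This covers the trigonometric system. For $1<p<2$ the bound for the WCGA in \cite[Examples 1q and 2q]{T2} is of order $K^{1/(p-1)}\ln(K+1)$. Our exponent $2/p$ is smaller than $1/(p-1)$ in this whole range, and $p=1$ is included.

\section{Proofs}

Without smoothness a single iteration need not decrease $E$, so we estimate sets of iterations. We first fix notation for the proof of Theorem \ref{T1.2}. Write
$$
f=\sum_{i\in T}x_ig_i,\quad |T|\le K,\quad x_i\ne0,\qquad b_n:=(E(G_n)-E(f_0))^{1/2}.
$$
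The $b_n$ do not increase. We may assume that $m\ge1$ and
\begin{equation}\label{fail}
b_0\ge\dots\ge b_m>(1+\delta)\sqrt\Gamma\,\e,
\end{equation}
since otherwise there is nothing to prove. In particular the algorithm has not stopped. With $\sigma:=\max(1,rs)$, it suffices to deduce from (\ref{fail}) that
\begin{equation}\label{goal}
b_m^2\le4b_0^2e^{-m/(C_1K^{rs})}\qquad\text{and}\qquad m\le C_1(32K)^\sigma.
\end{equation}
For $0\le n\le m$ put
$$
R_n:=\{i\in T:g_i\notin\Phi_n\},\quad L_n:=\sum_{i\in R_n}|x_i|,\quad w_n:=\frac{2Vb_n}{\sqrt\beta},\quad\theta:=\frac{\delta}{4V\sqrt\kappa}.
$$
The sets $R_n$ decrease. They are nonempty, because $f\in\Phi_n$ would give $b_n^2\le\Gamma\e^2$ by {\bf E0}.

\begin{Lemma}\label{L2.1}
Under (\ref{fail}), for $0\le n\le m$ we have $\|f-G_n\|\le w_n/V$,
\begin{equation}\label{inc}
\sum_{i\in A}|x_i|\le|A|^rw_n\quad\text{for all } A\subset R_n,
\end{equation}
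and
\begin{equation}\label{angle}
\sum_{i\in R_n}x_i\<F_n,g_i\>=\<F_n,f\>\ge\theta w_n.
\end{equation}
\end{Lemma}

\begin{proof}
By {\bf E2}, (\ref{fail}) and $\beta\le\Gamma$,
$$
\|f-G_n\|\le\e+b_n/\sqrt\beta\le2b_n/\sqrt\beta=w_n/V.
$$
Given $A\subset R_n$, let $\Lambda$ consist of $T\setminus A$ and the indices selected in the first $n$ iterations. Then $A\cap\Lambda=\emptyset$ and $|A|+|\Lambda|\le S$, also for the combined algorithm. Property {\bf A} applied to $f-G_n$ gives (\ref{inc}).

If $\|z\|<b_n/\sqrt\Gamma$, then $E(f_0+z)<E(G_n)$ by {\bf E0}. The subgradient inequality then gives $\<F_n,f_0+z-G_n\>>0$. Since $\<F_n,G_n\>=0$ and $\|F_n\|=1$, the infimum over $z$ yields $\<F_n,f_0\>\ge b_n/\sqrt\Gamma$. Hence, by (\ref{fail}),
$$
\<F_n,f\>\ge\frac{b_n}{\sqrt\Gamma}-\e\ge\frac{\delta}{1+\delta}\,\frac{b_n}{\sqrt\Gamma}\ge\frac{\delta b_n}{2\sqrt\Gamma}=\theta w_n.
$$
The equality in (\ref{angle}) holds because $F_n$ vanishes on $\Phi_n$.
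\end{proof}

For a nonempty set $J\subset\{0,\dots,m-1\}$ write
$$
L_J:=\max_{n\in J}L_n,\qquad w_J:=\min_{n\in J}w_n.
$$
The next lemma takes the place of the induction on the number of unselected elements used in \cite{Z} and \cite{T2}.

\begin{Lemma}\label{L2.2}
Assume (\ref{fail}). Suppose that $I\subset\{0,\dots,m-1\}$, $|I|\ge m/2$, and
\begin{equation}\label{block}
|J|\le U(L_J/w_J)^s\quad\text{for every nonempty } J\subset I.
\end{equation}
Then (\ref{goal}) holds with $C_1=2\cdot4^sU$.
\end{Lemma}

\begin{proof}
Define the integer $k_*\ge0$ by $2^{-k_*-1}<b_m/b_0\le2^{-k_*}$. The sets
$$
\{n\in I:2^{-k-1}<b_n/b_0\le2^{-k}\},\qquad 0\le k\le k_*,
$$
cover $I$. If $J$ is one of them and $n\in J$, then $L_n\le K^rw_n\le2K^rw_J$ by (\ref{inc}). So (\ref{block}) gives $m/2\le(k_*+1)2^sUK^{rs}$. Together with $b_m^2\le4b_0^2\,4^{-(k_*+1)}$ this proves the first inequality in (\ref{goal}).

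For the second one, let $\la_n$ be the least of the numbers $|x_i|$, $i\in R_n$, for which
\begin{equation}\label{median}
\sum_{i\in R_n,\ |x_i|\le\la_n}|x_i|\ge L_n/2.
\end{equation}
The set $A:=\{i\in R_n:|x_i|\ge\la_n\}$ has at most $L_n/\la_n$ elements, and $\sum_{i\in A}|x_i|\ge L_n/2$ by minimality of $\la_n$. From (\ref{inc}) and $L_n\ge\la_n$ we get
\begin{equation}\label{ratio}
(L_n/w_n)^s\le2^s(L_n/\la_n)^{rs}\le2^s(L_n/\la_n)^\sigma.
\end{equation}
Partition $I$ into the sets
$$
I_{j,k}:=\{n\in I:2^j\le\la_n<2^{j+1},\ 2^k\le L_n<2^{k+1}\},\qquad j,k\in{\mathbb Z}.
$$
Let $J=I_{j,k}$ be nonempty and take $n\in J$ with $w_n=w_J$. Since $L_J\le2L_n$, inequalities (\ref{block}) and (\ref{ratio}) give
$$
|I_{j,k}|\le4^sU\,2^{(k+1-j)\sigma}.
$$
Also, (\ref{median}) gives $2^k\le2Z_j$, where $Z_j$ is the sum of those $|x_i|$, $i\in T$, which are less than $2^{j+1}$. Summing first in $k$ and then in $j$, we obtain
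$$
\sum_{I_{j,k}\ne\emptyset}2^{k+1-j}\le8\sum_j2^{-j}Z_j=8\sum_{i\in T}|x_i|\sum_{j:\,2^{j+1}>|x_i|}2^{-j}\le32K.
$$
As $\sigma\ge1$, it follows that $m/2\le|I|\le4^sU(32K)^\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.2}]
In each case we verify the hypothesis of Lemma \ref{L2.2} with $U=C_1/(2\cdot4^s)$.

\medskip
{\it Case} (a). The elements $\ff_1,\dots,\ff_m$ have distinct indices, since $\ff_{n+1}\notin\Phi_n$. Changing the order of summation and using (\ref{B}), we find
$$
\sum_{n=0}^{m-1}W_n(\ff_{n+1})^s=\sum_{j=0}^{m-1}\sum_{n=j}^{m-1}|\<F_j,\ff_{n+1}\>|^s\le mB^s.
$$
Hence $I:=\{0\le n<m:W_n(\ff_{n+1})^s\le2B^s\}$ has at least $m/2$ elements. By the greedy step,
\begin{equation}\label{quiet}
W_n(g_i)\le2^{1/s}B/t\qquad\text{for } n\in I,\ i\in R_n.
\end{equation}
Let $J\subset I$ be nonempty, with least element $n_0$. For $i\in R_{n_0}$ let $\nu(i)$ be the largest $n\in J$ with $i\in R_n$. H\"older's inequality and (\ref{quiet}) give
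$$
\sum_{n\in J:\ i\in R_n}|\<F_n,g_i\>|\le|J|^{1-1/s}W_{\nu(i)}(g_i)\le|J|^{1-1/s}\,2^{1/s}B/t.
$$
Now sum (\ref{angle}) over $n\in J$:
$$
\theta w_J|J|\le\sum_{i\in R_{n_0}}|x_i|\sum_{n\in J:\ i\in R_n}|\<F_n,g_i\>|\le L_J|J|^{1-1/s}\,2^{1/s}B/t.
$$
This is (\ref{block}) with $U=2(B/(t\theta))^s=2(4BV\sqrt\kappa/(t\delta))^s$.

\medskip
{\it Case} (b). The vectors $Q_n\ff_{n+1}$ are pairwise orthogonal and have norms at most one. By Bessel's inequality,
$$
\sum_{n=0}^{m-1}W_n(\ff_{n+1})^2=\sum_{j=0}^{m-1}\sum_{n=j}^{m-1}\<F_j,Q_n\ff_{n+1}\>^2\le m.
$$
So $I:=\{0\le n<m:W_n(\ff_{n+1})^2\le2\}$ has at least $m/2$ elements. The seminorm $W_n$ vanishes on $\Phi_n$, and the greedy step gives
\begin{equation}\label{Wf}
W_n(f)\le\sum_{i\in R_n}|x_i|W_n(g_i)\le\sqrt2L_n/t,\qquad n\in I.
\end{equation}
Put $d_n:=\|Q_nf\|$ and $\eta:=\theta V=\delta/(4\sqrt\kappa)$. Lemma \ref{L2.1} gives $d_n\le\theta w_n/\eta$. For $j\le n$ we have $\|Q_jf-Q_nf\|^2=d_j^2-d_n^2$ and $\<F_j,Q_jf\>=\<F_j,f\>$. Therefore, by (\ref{angle}),
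\begin{equation}\label{old}
\<F_j,Q_nf\>\ge\theta w_j-(d_j^2-d_n^2)^{1/2}.
\end{equation}

Let $J\subset I$ be nonempty. For integers $k,l\ge0$ set $h_k:=2^k\theta w_J$ and
$$
J_{k,l}:=\{n\in J:h_k\le\theta w_n<2h_k,\ \ l\le4d_n^2/h_k^2<l+1\}.
$$
These sets partition $J$. On $J_{k,l}$ we have $d_n<2h_k/\eta$, so for each $k$ at most $16\eta^{-2}+1\le17\eta^{-2}$ of them are nonempty. If $n$ is the largest element of $J_{k,l}$, then (\ref{old}) gives $\<F_j,Q_nf\>\ge h_k/2$ for all $j\in J_{k,l}$. By (\ref{Wf}),
$$
|J_{k,l}|\,h_k^2/4\le W_n(f)^2\le2L_J^2/t^2.
$$
Consequently,
$$
|J|\le\frac{17}{\eta^2}\cdot\frac{8L_J^2}{t^2\theta^2w_J^2}\sum_{k\ge0}4^{-k}\le\frac{2^8V^2}{t^2\eta^4}\Big(\frac{L_J}{w_J}\Big)^2.
$$
This is (\ref{block}) with $U=2^{16}\kappa^2V^2t^{-2}\delta^{-4}$.

\medskip
{\it Case} (c). Take $I:=\{0,\dots,m-1\}$ and $a_n:=E(G_n)-E(f)$. By {\bf E0} and (\ref{fail}),
\begin{equation}\label{an}
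a_n\ge b_n^2-\Gamma\e^2\ge\frac{\delta b_n^2}2=\frac{\delta\beta w_n^2}{8V^2}>0,\qquad 0\le n\le m.
\end{equation}
We repeat the one-step estimate of \cite{T1}. Since $E'(G_n)$ vanishes on $\Phi_n$, convexity gives
$$
a_n\le\<-E'(G_n),f\>\le L_nt^{-1}\<-E'(G_n),\ff_{n+1}\>.
$$
Convexity and {\bf E1} imply $E(G_n+h)\le E(G_n)+\<E'(G_n),h\>+2\gamma\|h\|^2$. Taking $h=\la\ff_{n+1}$ and optimizing in $\la\ge0$, we get
$$
a_{n+1}\le a_n(1-\mu_na_n),\qquad\mu_n:=t^2/(8\gamma L_n^2),\quad n<m.
$$
As $a_{n+1}>0$, this implies both $1/a_n\ge\mu_n$ and $1/a_{n+1}\ge1/a_n+\mu_n$. For $J=\{n_1<\dots<n_k\}\subset I$ we conclude, using (\ref{an}), that
$$
\frac{8V^2}{\delta\beta w_J^2}\ge\frac1{a_{n_k}}\ge\frac1{a_{n_1}}+\sum_{l<k}\mu_{n_l}\ge\frac{|J|t^2}{8\gamma L_J^2}.
$$
This is (\ref{block}) with $U=32\kappa V^2t^{-2}\delta^{-1}$.

\medskip
Beyond Lemma \ref{L2.1}, the arguments for (a) and (c) only need $\Phi_{n+1}$ to contain $\Phi_n$ and the element given by the respective greedy step. So they apply to the combined algorithm as well.
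\end{proof}

\begin{Remark}\label{R2.1}
{\rm In cases (a) and (b) the growth need not be quadratic. Let $\omega$ be an increasing bijection of $[0,\infty)$. Replace the right sides of {\bf E0} and {\bf E2} by $\omega(\sqrt\Gamma\|x-f_0\|)$ and $\omega(\sqrt\beta\|x-f_0\|)$, and put $b_n:=\omega^{-1}(E(G_n)-E(f_0))$. The proof is unchanged, and (\ref{finite}) holds with the bound $\omega((1+\delta)\sqrt\Gamma\e)$. The choice $\omega(u)=u$ covers Lipschitz functions with a sharp minimum.}
\end{Remark}

\begin{proof}[Proof of Corollary \ref{C1.1}]
Here $\beta=\Gamma=1$, $S=\infty$ and $M\ge1$. Since $\|\cdot\|_p\le\|\cdot\|_2$, condition {\bf B} holds with $s=2$ and $B=1$. We check {\bf A} as in \cite{T2}. For a finite sum $h=\sum c_ig_i$ put $u:=\sum_{i\in A}(\operatorname{sign}c_i)g_i$. Then
$$
\sum_{i\in A}|c_i|=\int hu\le\|h\|_p\|u\|_2^{2/p'}\|u\|_\infty^{1-2/p'}\le M|A|^{1/p}\|h\|_p.
$$
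So every $K$-sparse $f$ has property {\bf A} with $V=M$ and $r=1/p$. Apply (\ref{finite}) in case (a) and take the infimum over $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.3}]
In (a) and (b) we use a resisting oracle in the sense of \cite{NY}. Fix $\eta$ with $\eta^2\ge2\beta$. For $n=0,\dots,n_*$ we give the rule the data
\begin{equation}\label{data}
G_n=0,\qquad E(G_n)=\eta^2/2,\qquad y_n=-\eta H_n,
\end{equation}
where $H_n$ depends only on $\ff_1,\dots,\ff_n$, vanishes on $\Phi_n$, and has norm at most one. Suppose that afterwards we find a $K$-sparse $f_0$ with $\|f_0\|=1$ and $\<H_n,f_0\>=\eta$ for all $n\le n_*$. Define
$$
E(x):=\max\Big(\beta\|x-f_0\|^2,\ \max_{n\le n_*}\big(\eta^2/2-\eta\<H_n,x\>\big)\Big).
$$
Each affine function here is at most $-\eta^2/2+\eta\|x-f_0\|\le\|x-f_0\|^2$. Hence $E(f_0)=0$, and {\bf E0}, {\bf E2} hold with $\Gamma=1$. Further, $E(0)=\eta^2/2$, $E\ge\eta^2/2$ on $\Phi_n$, and $-\eta H_n\in\partial E(0)$. So (\ref{data}) is a run for $E$ up to iteration $n_*$. It remains to construct $H_n$ and $f_0$. We write $\one_A$ for the indicator vector of a set $A$.

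\medskip
{\it Part} (a). Put $Y:=(2\beta)^{-s/2}K^{rs}$, $N:=\lfloor Y\rfloor$, $\eta:=K^rN^{-1/s}$ and $n_*:=N-K$. Since $Y\ge4K^{rs}\ge4K$, we have $\sqrt{2\beta}\le\eta\le1$ and $n_*\ge Y/2$. Let $X=\R^N$ with the canonical basis and the norm
$$
\|x\|:=\max\big(\|x\|_{\ell_{1/(1-r)}},\ N^{-1/s}\|x\|_{\ell_1}\big).
$$
By H\"older's inequality, {\bf A} holds with $V=1$. As $1/(1-r)\ge s'$, we also have $\|x\|\le\|x\|_{\ell_{s'}}$, which is {\bf B} with $B=1$. Let $\<H_n,x\>$ be $N^{-1/s}$ times the sum of the coordinates of $x$ not selected in the first $n$ iterations. After $n_*$ iterations some set $T$ of $K$ indices is still unselected, and $f_0:=K^{r-1}\one_T$ has the required properties.

\medskip
{\it Part} (b). Put $d:=\lfloor1/(8\beta)\rfloor$, $N:=d^2K$, $\eta:=1/(2\sqrt d)$ and $n_*:=N-1$. Then $\eta^2\ge2\beta$ and $N\ge2^{-8}\kappa^2K$. Take $K$ disjoint rooted trees in which the leaves have depth $d+1$ and every other vertex has $N+1$ children. Let $\{e_u\}$ be an orthonormal system indexed by the vertices. For a leaf $v$ with ancestors $v(1),\dots,v(d)$ at depths $1,\dots,d$ define the unit vector
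$$
g_v:=2^{-1/2}\Big(e_v+d^{-1/2}\sum_{k=1}^de_{v(k)}\Big).
$$
Let $\D:=\{\pm g_v\}$ and $X:=\sp\D$. The coefficient of $g_v$ in $x\in X$ equals $\sqrt2\<x,e_v\>$. Thus {\bf A} holds with $r=1/2$ and $V=\sqrt2$.

Let $u_{i,0}$ be the root of the $i$th tree. For $k=1,\dots,d$, after $(k-1)dK$ iterations choose in each tree a child $u_{i,k}$ of $u_{i,k-1}$ below which no leaf has been selected. This is possible since fewer than $N$ leaves have been selected. For $(k-1)dK\le n<kdK$ let $\Lambda_n$ be the set of leaves selected in the first $n$ iterations that lie below one of $u_{1,k},\dots,u_{K,k}$. Let $H_n$ be the functional on $X$ given by the vector
$$
(2K)^{-1/2}\Big(\sum_{i=1}^Ke_{u_{i,k}}-d^{-1/2}\sum_{v\in\Lambda_n}e_v\Big).
$$
Since $|\Lambda_n|\le dK$, we have $\|H_n\|\le1$. For a selected leaf $v$ we have $\<H_n,g_v\>=0$: the two terms cancel if $v\in\Lambda_n$, and both vanish otherwise. At the end choose an unselected child $v_i$ of each $u_{i,d}$ and set $f_0:=K^{-1/2}\sum_ig_{v_i}$. Then $\|f_0\|=1$ and $\<H_n,f_0\>=\eta$ for all $n\le n_*$.

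\medskip
{\it Part} (c). We interpolate prescribed values and gradients by a convex envelope, a device taken from \cite{ALM}. Put
$$
a:=64\beta\le\frac1{64},\quad M:=\frac{\gamma}{p-1}\ge1,\quad\tau:=K^{-r},\quad N:=\Big\lfloor\frac{M}{16a\tau^2}\Big\rfloor.
$$
Thus $N$ is the integer in the statement. Let $X=\ell_p^{N+K}$, $T:=\{N+1,\dots,N+K\}$ and $f_0:=K^{-1/p}\one_T$. For $0\le n<N$ define
$$
H_n:=a\big(\tau\one_T+\tau e_{n+1}+N^{-r}\one_{\{n+1,\dots,N\}}\big),\qquad z_n:=N^{-1/p}\one_{\{1,\dots,n\}},
$$
$$
v_n:=\frac a2-\frac{an}{4N},\qquad l_n(x):=v_n-\<H_n,x\>,\qquad q_n(x):=l_n(x)+M\|x-z_n\|^2.
$$
Let also $q_N(x):=\|x-f_0\|^2$. Note that $\|H_n\|_{p'}\le3a$, $\<H_n,f_0\>=a$ and $\|z_n-f_0\|\le2$. We claim that
\begin{equation}\label{minor}
q_n(x)\ge l_j(x)\quad\text{and}\quad q_n(x)\ge\beta\|x-f_0\|^2,\qquad0\le n\le N,\ \ 0\le j<N.
\end{equation}

For $n=N$ this follows from $\beta\le1$ and
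$$
l_j(x)\le-a/2+3a\|x-f_0\|\le\|x-f_0\|^2.
$$
Let $n<N$. The first inequality is obvious for $j=n$, so let $j\ne n$. We have $\<H_j,z_n\>=0$ if $j>n$ and $\<H_j,z_n\>\ge a(n-j)/N$ if $j<n$. In both cases
$$
v_n-l_j(z_n)\ge\frac{a|n-j|}{4N}.
$$
Next, since $2r\ge1$ and $\tau^2\le M/(16aN)$,
$$
\|H_n-H_j\|_{p'}^2\le a^2\Big(8\tau^2+\frac{2|n-j|}N\Big)\le\frac{aM|n-j|}N.
$$
With $u:=\|x-z_n\|$ we obtain
$$
q_n(x)-l_j(x)\ge\frac{a|n-j|}{4N}-\|H_n-H_j\|_{p'}\,u+Mu^2\ge0.
$$
Finally,
$$
q_n(x)\ge\frac a4-3au+u^2\ge\frac a8+\frac{u^2}2\ge\beta(8+2u^2)\ge\beta\|x-f_0\|^2.
$$
This proves (\ref{minor}).

Define $E(x)$ as the infimum of $\sum_k\alpha_kq_{n_k}(\xi_k)$ over all finite convex combinations $x=\sum_k\alpha_k\xi_k$ and all $0\le n_k\le N$. Then $E$ is convex and $E\le q_n$ for every $n$. By (\ref{minor}), $E\ge l_j$ and $E(x)\ge\beta\|x-f_0\|^2$. Hence $E(f_0)=0$, and {\bf E0}, {\bf E2} hold with $\Gamma=1$. For $p\ge2$ it is known (see \cite{BCL}) that
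$$
\|x+h\|_p^2+\|x-h\|_p^2\le2\|x\|_p^2+2(p-1)\|h\|_p^2.
$$
Shifting all the $\xi_k$ by $h$ and by $-h$, we deduce
$$
E(x+h)+E(x-h)-2E(x)\le2\gamma\|h\|^2.
$$
A continuous convex function with this property is Fr\'echet differentiable, so {\bf E1} holds.

Suppose that $\Phi_n=\sp\{e_1,\dots,e_n\}$ for some $n<N$, as is the case for $n=0$. On $\Phi_n$ we have $E\ge l_n=v_n$, while $E(z_n)\le q_n(z_n)=v_n$. Thus any minimizer $G_n$ satisfies $E(G_n)=l_n(G_n)=v_n$. As $E\ge l_n$ on $X$, it follows that $-E'(G_n)=H_n$. The coordinates of $H_n$ are nonnegative, and the one with index $n+1$ is strictly the largest. Therefore $\ff_{n+1}=e_{n+1}$. By induction, $E(G_m)=v_m\ge v_0/2=E(0)/2$ for all $m<N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} K. Axiotis and M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, arXiv:2006.14571.

\bibitem{ALM} D. Azagra, E. Le Gruyer and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018), 3003--3032.

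\bibitem{BCL} K. Ball, E. Carlen and E. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994), 463--482.

\bibitem{DGHKT} S. Dilworth, G. Garrig\'os, E. Hern\'andez, D. Kutzarova and V. Temlyakov, Lebesgue-type inequalities in greedy approximation, arXiv:1909.13536.

\bibitem{DHS} J. Duchi, E. Hazan and Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, J. Mach. Learn. Res. 12 (2011), 2121--2159.

\bibitem{LZ} Y. Li and G. Zhang, Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces, arXiv:2612.28766.

\bibitem{NY} A. Nemirovski and D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

\bibitem{N} Yu. Nesterov, Primal-dual subgradient methods for convex problems, Math. Program. 120 (2009), 221--259.

\bibitem{NP} H. Nguyen and G. Petrova, Greedy strategies for convex optimization, arXiv:1401.1754.

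\bibitem{SSZ} S. Shalev-Shwartz, N. Srebro and T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM J. Optim. 20 (2010), 2807--2832.

\bibitem{T0} V.N. Temlyakov, Greedy approximation in convex optimization, arXiv:1206.0392.

\bibitem{T2} V.N. Temlyakov, Sparse approximation and recovery by greedy algorithms in Banach spaces, arXiv:1303.6811.

\bibitem{T1} V.N. Temlyakov, Chebushev Greedy Algorithm in convex optimization, arXiv:1312.1244.

\bibitem{TGS} J. Tropp, A. Gilbert and M. Strauss, Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit, Signal Processing 86 (2006), 572--588.

\bibitem{Z} T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inform. Theory 57 (2011), arXiv:1005.2249.

\end{thebibliography}
\end{document}
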